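# Projecting Once Is Optimal: Trading Projections for Iterations in Dual Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual random projection recovers a regularized linear classifier from one Gaussian projection of the data, followed by iterations that each use two matrix-vector products. Its guarantees require the number of projections $m$ to exceed the rank, or the effective dimension, of the data. We study the *exchange problem*: how many iterations make up for a projection that is too narrow, and could the same products be spent in a better way? We give a momentum form of the method that converges for every smooth convex loss, even when $m$ is far below the effective dimension. We also prove a lower bound for all randomized, adaptive matrix-vector algorithms. Let $\kappa$ be the condition number measured in the Frobenius norm. When $m$ and the effective dimension are small compared with $\kappa$, the two bounds agree in the leading constant at high accuracy: relative error $\epsilon$ takes $(1+o(1))\sqrt{\kappa/m}\,\ln(1/\epsilon)$ rounds of products. Spending almost the whole budget on one oblivious projection is therefore optimal.

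**Keywords:** Random projection, Dual solution, Adaptivity, Matrix-variate $t$ distribution

## 1. Introduction

Zhang et al. (2013) showed that a high-dimensional linear classifier can be recovered from the dual solution of a randomly projected problem. Their iterative algorithm uses two resources. It takes $m$ random projections of the data, once and in parallel. It then runs $T$ sequential iterations, each of which returns to the original data twice.

Their analysis keeps these resources separate. The number $m$ must exceed a threshold set by the data, and $T$ then controls the accuracy. This leaves open how to proceed when the threshold is too expensive. It also leaves open whether projecting once, blindly, is wasteful. One could instead refresh the projection, adapt it to the data, or run a block Krylov method.

We determine the rate at which the two resources can be exchanged. For a $\gamma$-smooth loss, regularization parameter $\lambda$ and data matrix $X$, let $\kappa=\gamma\|X\|_F^2/\lambda$, and let $\bar r\le\kappa$ be the effective dimension. Our algorithm needs about
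$$\frac{\sqrt\kappa+\sqrt{\bar r}}{\sqrt m}\,\ln\frac1\epsilon$$
rounds of products with $X$ or $X^\top$. Every algorithm with the same total number of products needs about $\sqrt{\kappa/m}\,\ln(1/\epsilon)$ rounds, even on data with $\bar r\ll\kappa$. For data of rank $r<m$, the same algorithm contracts at a rate of about $\sqrt{r/m}$ per iteration for every convex loss.

Section 2 states the problem and discusses earlier work. Section 3 gives the algorithm, Section 4 the results, and Section 5 their proofs. Section 6 concludes, and two supporting proofs appear in the appendices.

## 2. The Problem

We absorb the labels into the examples, so that the columns $x_1,\dots,x_n$ of $X\in\mathbb R^{d\times n}$ are signed feature vectors. For a convex loss $\ell:\mathbb R\to\mathbb R$, the target is
$$w_*=\arg\min_{w\in\mathbb R^d}\ \frac\lambda2\|w\|^2+\sum_{i=1}^n\ell(x_i^\top w).$$
Rescaling $w$, $X$ and the argument of $\ell$ does not change relative errors. We therefore take $\lambda=1$, and $\gamma=1$ when the loss is smooth. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $X$, then $\kappa$ and $\bar r$ denote known bounds
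$$\sum_i\sigma_i^2\le\kappa,\qquad \sum_i\frac{\sigma_i^2}{1+\sigma_i^2}\le\bar r .$$
The choice $\bar r=\kappa$ is always valid.

Let $\ell_*$ be the convex conjugate of $\ell$. By Fenchel duality, $w_*=-X\alpha_*$, where $\alpha_*$ solves
$$\min_{\alpha\in\mathbb R^n}\ \sum_{i=1}^n\ell_*(\alpha_i)+\frac12\|X\alpha\|^2. \tag{1}$$
Let $R\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1)$ entries, and put $\widehat X=R^\top X/\sqrt m$. Dual random projection solves (1) with $\widehat X$ in place of $X$, obtains $\widehat\alpha_*$, and returns $-X\widehat\alpha_*$.

To compare this approach with all its alternatives, we count accesses to $X$. A *right product* is $\alpha\mapsto X\alpha$, and a *left product* is $w\mapsto X^\top w$. A **$(Q,N)$-algorithm** makes at most $Q$ products in at most $N$ rounds. A round may contain products of both kinds, whose vectors depend on the answers from earlier rounds. The algorithm knows the loss and the dimensions, may be randomized, and may perform any measurable computation between rounds.

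Forming $\widehat X$ takes $m$ left products in one round. Our question is the following: *given $Q$ products, how few rounds suffice to recover $w_*$, and can anything beat a single random projection?*

**Relationship to Sketched Preconditioning.** For least squares, iterative dual random projection is a preconditioned method and can be accelerated by conjugate gradients (Wang et al., 2017). It is dual to the iterative Hessian sketch of Pilanci and Wainwright (2016). The rate $\sqrt{r/m}$ is known for unconstrained least squares (Ozaslan et al., 2019; Lacotte and Pilanci, 2020). For linear systems, an iteration bound of order $\sqrt{\kappa/m}\,\ln(1/\epsilon)$ follows from low-rank preconditioning (Frangella et al., 2023; Dereziński et al., 2025). For general smooth losses, Lacotte et al. (2019) prove linear convergence when the sketch leaves a spectral residual below the regularization level. Our upper bounds cover general losses and narrow oblivious sketches, and their leading constant matters for the comparison with the lower bound.

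**Relationship to Query Lower Bounds.** Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026) bound the number of products needed to solve a linear system. Liu et al. (2023) show that about $\kappa^{1/3}$ products are necessary and sufficient for quadratics of bounded trace. Karmarkar et al. (2026) and Wu and Fang (2026) give analogous upper and lower bounds for hard-margin classification. These results count products, and they do not determine the number of rounds once the budget is larger. Rounds have been studied for low-rank matrix recovery (Kacham and Woodruff, 2023), but we know of no earlier trade-off lower bound for the present problem.

From Braverman et al. we take the idea of a random matrix that keeps its form after each query. We use the matrix-variate $t$ distribution, whose conditional laws are classical (Dickey, 1967). Under this distribution the whole ridge regression problem keeps its form, which lets us compute the progress of an arbitrary algorithm.

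## 3. Algorithm

Write $\|\alpha\|_A^2=\alpha^\top A\alpha$ for positive semidefinite $A$. Let $\mu=1$ if smoothness of the loss is to be used, and $\mu=0$ otherwise. Then
$$h(\alpha)=\sum_i\ell_*(\alpha_i)-\frac\mu2\|\alpha\|^2$$
is convex, and (1) minimizes $h(\alpha)+\frac12\|\alpha\|_A^2$ with $A=X^\top X+\mu I$.

We change the iteration of Zhang et al. in two ways. First, we model $A$ by the damped matrix
$$M=\theta\,\widehat X^\top\widehat X+\rho I,$$
because a narrow projection misses some directions entirely. Second, we keep two running averages of the dual iterates, one with ratio $q$ and one with ratio $-q$.

> **Algorithm 1: Dual Random Projection with Momentum**
>
> 1. **Input:** $m$, $T$, parameters $\mu,\theta,\rho,q$, and a starting point $\alpha^0$, which may depend on $\widehat X$.
> 2. Compute $\widehat X=R^\top X/\sqrt m$ and set $a^0=b^0=\alpha^0$.
> 3. For $t=1,\dots,T$, compute
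> $$u^t=\tfrac{1+q}2a^{t-1}+\tfrac{1-q}2b^{t-1},\qquad c^t=\tfrac{1-q}2a^{t-1}+\tfrac{1+q}2b^{t-1},$$
> $$\alpha^t\in\arg\min_\alpha\ h(\alpha)+\alpha^\top Au^t+\tfrac12\|\alpha-c^t\|_M^2, \tag{2}$$
> $$a^t=q\,a^{t-1}+(1-q)\alpha^t,\qquad b^t=-q\,b^{t-1}+(1+q)\alpha^t.$$
> 4. **Output:** $\widetilde w^T=-X\alpha^T$.

An iteration touches $X$ only to compute $Au^t$. Algorithm 1 is thus an $(m+2T+1,\,2T+2)$-algorithm.

Step (2) is an $m$-dimensional learning problem. Let $\ell_i^t$ be the conjugate of the scalar function
$$s\mapsto\ell_*(s)-\tfrac\mu2s^2+\tfrac\rho2(s-c_i^t)^2+(Au^t)_i\,s .$$
Then $\alpha^t$ is a dual solution of
$$\min_{z\in\mathbb R^m}\ \frac1{2\theta}\|z-\theta\widehat Xc^t\|^2+\sum_i\ell_i^t(\widehat x_i^\top z).$$
For the parameters used below, each $\ell_i^t$ is finite and convex, so a dual solution exists. As in the original analysis, we assume that this problem is solved exactly. Setting $\mu=\rho=q=0$, $\theta=1$ and $\alpha^0=0$ gives the iterative algorithm of Zhang et al.

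**Application to the Square Loss.** For $\ell(z)=\frac12(1-z)^2$ and $\mu=1$, we have $h(\alpha)=\mathbf 1^\top\alpha$ and
$$w_*=X(I+X^\top X)^{-1}\mathbf 1. \tag{3}$$
Step (2) becomes $\alpha^t=c^t-M^{-1}(Au^t+\mathbf 1)$. After one factorization, it costs $O(nm+m^2)$ operations beyond the two products.

## 4. Main Results

We begin with data of low rank, where no smoothness is needed. We then treat arbitrary data and give the matching lower bound.

### 4.1 Low Rank

**Theorem 1.** *Let $\ell$ be any convex loss and let $X$ have rank at most $r$. Suppose that*
$$q:=\frac{\sqrt r+\sqrt{2\ln(2/\delta)}}{\sqrt m}<1 .$$
*Run Algorithm 1 with this $q$, with $\mu=\rho=0$, $\theta=1/(1-q^2)$ and $\alpha^0=0$. With probability at least $1-\delta$, for all $T\ge1$,*
$$\|\widetilde w^T-w_*\|\le\frac{2q^T}{1-q}\,\|w_*\|.$$

Thus $r+O(\sqrt r)$ projections give linear convergence at constant confidence, whereas Zhang et al. assume $m\gtrsim r\log r$. For least squares, $\sqrt{r/m}$ is the asymptotically optimal rate among first-order methods preconditioned by a fixed Gaussian sketch (Lacotte and Pilanci, 2020). Theorem 1 attains that rate for every convex loss, including the hinge loss.

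### 4.2 Full Rank

**Theorem 2.** *Let $\ell$ be convex and $1$-smooth. Fix an integer $k\ge0$ and a bound $\kappa_k\ge\sum_{i>k}\sigma_i^2$. Define*
$$\eta=\frac{\sqrt k+2+\sqrt{2\ln(3/\delta)}}{\sqrt m},\qquad s=\sqrt{\frac{\kappa_k}m},\qquad \beta=1+\eta+\sqrt{\frac{\bar r}m},\qquad \Lambda=\frac{\beta+s}{1-\eta},$$
*and suppose that $\eta<1$. Run Algorithm 1 with*
$$\mu=1,\qquad \theta=\frac1{(1-\eta)\beta},\qquad \rho=\theta(1+\beta s),\qquad q=\frac{\Lambda-1}{\Lambda+1},\qquad \alpha^0=\widehat\alpha_* .$$
*With probability at least $1-\delta$, for all $T\ge1$,*
$$\|\widetilde w^T-w_*\|\le4\Lambda^3q^T\|w_*\|\le4\Lambda^3e^{-2T/\Lambda}\|w_*\|.$$

With $k=0$, the condition $\eta<1$ asks only for $O(\ln(3/\delta))$ projections. If $k$ is instead the number of singular values above $1$, then $k\le2\bar r$ and we may take $\kappa_k=2\bar r$. So $O(\bar r+\ln(3/\delta))$ projections give $q\le1/2$. The full-rank theorem of Zhang et al. needs a further factor $\log d$ and assumes that $w_*$ lies in a leading singular subspace.

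The next theorem shows that Theorem 2 leaves almost no room for improvement.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $\kappa>0$, $Q\ge C$ and $N\ge1$, and put $L=Q+N+2$. There is a dimension $n=d\le\max\{\sqrt{\kappa L},\,4L\}$ such that, for the square loss and every $(Q,N)$-algorithm, some $X$ with $\|X\|_F^2\le\kappa$ makes the output $\widetilde w$ satisfy*
$$\frac{\|\widetilde w-w_*\|}{\|w_*\|}\ \ge\ \frac{c}{1+\kappa/L}\left(1+\Big(1+\frac C{\sqrt L}\Big)\sqrt{\frac L\kappa}+C\,\frac L\kappa\right)^{-(N+3)}$$
*with probability at least $0.9$.*

The proof gives more. The bound also holds for fully sequential algorithms, provided that their products form at most $N$ runs of the same kind. The scarce resource is the number of alternations between $X$ and $X^\top$.

Let $N_*$ be the least $N$ such that, for all dimensions and every $1$-smooth convex loss, some $(Q,N)$-algorithm achieves relative error $\epsilon$ with probability at least $2/3$ on every $X$ obeying the bounds $\kappa$ and $\bar r$.

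**Corollary 4.**

*(a) Let $N_0=\sqrt{\kappa/Q}\,\ln(1/\epsilon)$. Suppose that $2\sqrt{\kappa Q}\le\bar r\le\kappa$ and*
$$\frac\kappa Q\to\infty,\qquad \frac{\ln(1/\epsilon)}{\ln(\kappa/Q)}\to\infty,\qquad \frac{N_0}Q\to0 .$$
*Then*
$$(1-o(1))\,N_0\ \le\ N_*\ \le\ \big(1+\sqrt{\bar r/\kappa}+o(1)\big)N_0 .$$
*In particular, $N_*=(1+o(1))N_0$ when $\bar r=o(\kappa)$.*

*(b) Let $\bar r=\kappa\ge1$ and*
$$N_1=1+\frac{\ln(1/\epsilon)}{\ln(1+\sqrt{Q/\kappa})}.$$
*There are universal constants $c_1,C_1>0$ such that $c_1N_1\le N_*\le C_1N_1$ whenever $Q\ge C_1N_1$ and $\epsilon\le c_1(1+\kappa/Q)^{-2}$.*

*Algorithm 1 attains the upper bound in both parts.*

The ratio of the effective dimension to $\|X\|_F^2$ is the average of $1/(1+\sigma_i^2)$ with weights $\sigma_i^2$. The condition $\bar r=o(\kappa)$ therefore holds when most of the energy of the data lies well above the regularization level. In that case, refreshed projections, data-dependent sketches and block Krylov methods cannot improve even the leading constant in the worst case. Halving the number of iterations costs four times as many projections. Part (b) extends the law, up to constants, to budgets on both sides of $\kappa$.

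## 5. Analysis

The two upper bounds share a deterministic lemma. The lower bound is independent of them.

### 5.1 Proof of Theorem 1

The following lemma gives the heavy-ball rate of Polyak (1964) in the presence of an arbitrary convex term. Its design follows the control-theoretic view of momentum (Lessard et al., 2016; Ugrinovskii et al., 2023). It uses the fact that the smooth part is quadratic. For general smooth functions with the same condition number, the best possible rate is $2q/(1+q)$ (Drori and Taylor, 2022), which would cost a factor of two in Corollary 4(a).

**Lemma 5.** *If $0<q<1$ and $\frac{1-q}{1+q}M\preceq A\preceq\frac{1+q}{1-q}M$, then*
$$\|\alpha^t-\alpha_*\|_A\le\frac{2q^t}{1-q}\,\|\alpha^0-\alpha_*\|_A .$$

*Proof.* The matrices
$$A_-=A-\frac{1-q}{1+q}M,\qquad A_+=\frac{1+q}{1-q}M-A$$
are positive semidefinite, and $A_-+A_+=\frac{4q}{1-q^2}M$. Define
$$e_t=\alpha^t-\alpha_*,\qquad f_t=\frac{a^t-\alpha_*}{1-q},\qquad g_t=\frac{b^t-\alpha_*}{1+q},\qquad V_t=\|f_t\|_{A_-}^2+\|g_t\|_{A_+}^2 .$$
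The updates give $f_t=qf_{t-1}+e_t$ and $g_t=-qg_{t-1}+e_t$. They also give
$$A(u^t-\alpha_*)-M(c^t-\alpha_*)=\tfrac{1-q^2}2\,(A_-f_{t-1}-A_+g_{t-1}).$$
By optimality, $-Au^t-M(\alpha^t-c^t)\in\partial h(\alpha^t)$ and $-A\alpha_*\in\partial h(\alpha_*)$. Since $\partial h$ is monotone,
$$\|e_t\|_M^2+\tfrac{1-q^2}2\,e_t^\top(A_-f_{t-1}-A_+g_{t-1})\le0 .$$
The left side, multiplied by $4q/(1-q^2)$, equals $V_t-q^2V_{t-1}$. Hence $V_t\le q^{2t}V_0$. In $V_0$ the terms involving $M$ cancel, leaving $V_0=\frac{4q}{(1-q^2)^2}\|e_0\|_A^2$. Finally,
$$\frac{4q}{1-q^2}\|e_t\|_M^2=\|f_t-qf_{t-1}\|_{A_-}^2+\|g_t+qg_{t-1}\|_{A_+}^2\le2V_t+2q^2V_{t-1}\le4q^{2t}V_0 .$$
The claim follows from $A\preceq\frac{1+q}{1-q}M$. ∎

The singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+\tau$ of $\sqrt m$ with probability at least $1-2e^{-\tau^2/2}$ (Davidson and Szarek, 2001). So, with probability at least $1-\delta$,
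$$(1-q)^2X^\top X\preceq\widehat X^\top\widehat X\preceq(1+q)^2X^\top X .$$
This is the hypothesis of Lemma 5 for $A=X^\top X$ and $M=\widehat X^\top\widehat X/(1-q^2)$. Here $\|\alpha^T-\alpha_*\|_A=\|\widetilde w^T-w_*\|$ and $\|\alpha_*\|_A=\|w_*\|$, which proves the theorem. ∎

### 5.2 Proof of Theorem 2

We need an embedding inequality that remains useful below the rank. It is a form of the low-$M^*$ estimate of Gordon (1988), with coefficient exactly one on the Frobenius norm. The proof is in Appendix A.

**Lemma 6.** *Let $B$ be a fixed matrix with $d$ rows, and let $B_k$ be its best rank-$k$ approximation. For $\tau>0$, put $\eta=(\sqrt k+2+\tau)/\sqrt m$. Each of the following holds, simultaneously for all $x$, with probability at least $1-e^{-\tau^2/2}$:*
$$\frac{\|R^\top Bx\|}{\sqrt m}\ge(1-\eta)\|Bx\|-\frac{\|B-B_k\|_F}{\sqrt m}\|x\|,$$
$$\frac{\|R^\top Bx\|}{\sqrt m}\le(1+\eta)\|Bx\|+\frac{\|B-B_k\|_F}{\sqrt m}\|x\|.$$

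Let $A=X^\top X+I$, $\widehat A=\widehat X^\top\widehat X+I$ and $\tau=\sqrt{2\ln(3/\delta)}$. Apply the first inequality to $B=X$. Apply the second, with $k=0$, to $B=XA^{-1/2}$, whose squared Frobenius norm is at most $\bar r$. Together with the triangle inequality in $\mathbb R^2$, they give
$$(1-\eta)\|\alpha\|_A\le\|\alpha\|_{\widehat A}+s\|\alpha\|,\qquad \|\alpha\|_{\widehat A}\le\beta\|\alpha\|_A\qquad\text{for all }\alpha. \tag{4}$$
Gaussian concentration also gives $\|R^\top w_*\|/\sqrt m\le(1+\eta)\|w_*\|$. All three events hold with probability at least $1-\delta$.

Our parameters make $M=(\widehat A/\beta+sI)/(1-\eta)$. By (4) and the Cauchy–Schwarz inequality,
$$(1-\eta)^2\|\alpha\|_A^2\le(\beta+s)\Big(\frac{\|\alpha\|_{\widehat A}^2}\beta+s\|\alpha\|^2\Big)\le(\beta+s)^2\|\alpha\|_A^2 .$$
Thus $\Lambda^{-1}M\preceq A\preceq\Lambda M$. Since $\Lambda=(1+q)/(1-q)$, Lemma 5 applies.

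It remains to bound the initial error $e=\widehat\alpha_*-\alpha_*$. We have $-\widehat A\widehat\alpha_*\in\partial h(\widehat\alpha_*)$, so monotonicity gives
$$\|e\|_{\widehat A}^2\le e^\top(X^\top X-\widehat X^\top\widehat X)\alpha_*\le\big(\|Xe\|+(1+\eta)\|\widehat Xe\|\big)\|w_*\| .$$
By (4), $\|Xe\|\le\|e\|_A\le\Lambda\|e\|_{\widehat A}$. Also $1+\eta\le\Lambda$. Hence $\|e\|_{\widehat A}\le2\Lambda\|w_*\|$ and $\|e\|_A\le2\Lambda^2\|w_*\|$.

Since $2/(1-q)=1+\Lambda\le2\Lambda$, Lemma 5 yields
$$\|\widetilde w^T-w_*\|\le\|\alpha^T-\alpha_*\|_A\le4\Lambda^3q^T\|w_*\| .$$
The last inequality of the theorem follows from $\ln(1/q)\ge2/\Lambda$. ∎

### 5.3 Proof of Theorem 3

Let $\Pi_X$ be the orthogonal projection of $\mathbb R^n\times\mathbb R^d$ onto the graph $\{(\alpha,X\alpha)\}$. By (3), $w_*$ is the second block of $\Pi_X(\mathbf 1,0)$. We show that each product turns this projection problem into a smaller one of the same kind.

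For an integer $\nu\ge1$, let $\mathcal T(d,n,\nu)$ be the law on $\mathbb R^{d\times n}$ with density proportional to
$$\det(I+XX^\top)^{-(d+n+\nu-1)/2}.$$
It is invariant under orthogonal transformations on either side. If $X\sim\mathcal T(d,n,\nu)$, then $-X^\top\sim\mathcal T(n,d,\nu)$.

**Lemma 7.** *Let $X=(x,X_2)\sim\mathcal T(d,n,\nu)$, where $x$ is the first column. Put $W=(I+xx^\top)^{-1/2}$ and $X'=WX_2$.*

*(i) The variables $x$ and $X'$ are independent, and $X'\sim\mathcal T(d,n-1,\nu+1)$. The vector $x$ is distributed as $g/\chi_\nu$, where $g\sim\mathcal N(0,I_d)$ is independent of the chi variable $\chi_\nu$.*

*(ii) The map $J(p,v)=\big((-x^\top Wv,\ p),\ Wv\big)$ is an isometry from $\mathbb R^{n-1}\times\mathbb R^d$ into $\mathbb R^n\times\mathbb R^d$. If $P$ is the projection onto the line through $(e_1,x)$, then*
$$\Pi_X=P+J\,\Pi_{X'}J^\top,\qquad J^\top(p,v)=\big((p_2,\dots,p_n),\ W(v-p_1x)\big).$$

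*Proof.* We have $I+XX^\top=W^{-1}(I+X'X'^\top)W^{-1}$. The substitution $X_2=W^{-1}X'$ has Jacobian $(1+\|x\|^2)^{(n-1)/2}$. The joint density of $(x,X')$ is therefore proportional to
$$(1+\|x\|^2)^{-(d+\nu)/2}\,\det(I+X'X'^\top)^{-(d+n+\nu-1)/2}.$$
This proves (i). By induction on $n$, it also shows that the density is integrable.

For (ii), note that $(x^\top Wv)^2+\|Wv\|^2=\|v\|^2$. So $J$ is an isometry, and its range is the orthogonal complement of $(e_1,x)$. That vector lies in the graph of $X$. Moreover, $J(p,v)$ lies in the graph exactly when $Wv=-xx^\top Wv+X_2p$, that is, when $v=X'p$. The graph of $X$ is thus the orthogonal sum of the line through $(e_1,x)$ and the image under $J$ of the graph of $X'$. ∎

The lemma also handles rows. After exchanging the two blocks, $I-\Pi_X$ is the projection onto the graph of $-X^\top$. Hence revealing the first row leaves an independent matrix $X'\sim\mathcal T(d-1,n,\nu+1)$, and $\Pi_X-J\Pi_{X'}J^\top$ is known for a known isometry $J$. This isometry satisfies $J(0,v)=(0,(0,v))$.

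Now draw $X\sim\mathcal T(n,n,\nu)$, where $n\ge4L$ and $\nu\ge L$ will be chosen at the end. We condition on the random seed of the algorithm. Since $Q\ge C$, we may assume that $L$ exceeds any fixed constant. A quantity is called *known* if it is determined by the answers revealed so far.

**Step 1: The state after each product.** We maintain a hidden matrix $X'\in\mathbb R^{d'\times n'}$ with the following properties.

- Given the revealed answers, $X'\sim\mathcal T(d',n',\nu')$.
- We have $X=X_0+UX'V$ for known matrices $X_0,U,V$. So a product with $X$ can be answered by one product of the same kind with $X'$.
- We have $\Pi_X(\mathbf 1,0)=z_0+\mathcal J\,\Pi_{X'}z$, where the vectors $z_0,z$ and the isometry $\mathcal J$ are known.
- There is a known subspace $\mathcal U\subseteq\mathbb R^{d'}$ with $\mathcal J(\{0\}\times\mathcal U)\subseteq\{0\}\times\mathbb R^d$. Its codimension is at most the number of products made.

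Initially $X'=X$, $z=(\mathbf 1,0)$ and $\mathcal U=\mathbb R^d$. To answer a nonzero product with $X'$, rotate its vector to a multiple of $e_1$ and apply Lemma 7 or its row version. This replaces $z$ by $J^\top z$ and $\mathcal J$ by $\mathcal JJ$, which preserves the first three properties. A right product preserves the fourth because $J(0,v)=(0,v)$ whenever $v\perp x$. A left product preserves it because $J(0,v)=(0,(0,v))$.

**Step 2: The decay of $z$.** Execute the right products first in odd rounds and the left products first in even rounds. The products then form at most $N+1$ runs of alternating kind. Allowing empty runs, we may assume that there are at most $N+2$ runs, that the first is a right run, and that the last is a left run.

At the start of each run we reveal one extra product. At a right run, $z$ has the form $(p,0)$, and we reveal $X'p$. By Lemma 7, the new vector is $z^+=(0,-\|p\|Wx)$. Since $\|Wx\|^2=\|x\|^2/(1+\|x\|^2)$, the conditional expectation given the past is
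$$\mathbb E\,\frac{\|z\|^2}{\|z^+\|^2}=1+\mathbb E\,\frac{\chi_{\nu'}^2}{\|g\|^2}=1+\frac{\nu'}{d'-2}. \tag{5}$$

Each further product in this run maps $z=(0,v)$ to $z^+=(0,Wv)$, however its vector was chosen. Let $g_1$ be the coordinate of $g$ along $v$. Then $\|Wv\|^2/\|v\|^2=1-g_1^2/(\chi_{\nu'}^2+\|g\|^2)$, so
$$\mathbb E\,\frac{\|z\|^2}{\|z^+\|^2}=1+\frac1{\nu'+d'-3}. \tag{6}$$
A left run is symmetric. It begins with $z=(0,v)$ and the extra product $X'^\top v$, and it ends with $z$ of the form $(p,0)$. Equations (5) and (6) hold with $n'$ in place of $d'$.

At most $L$ products are made in total. Hence $d',n'\ge n-L$ and $\nu'\le\nu+L$ throughout. The at most $Q$ factors of type (6) multiply to at most $e$. The final vector $z=(p,0)$ therefore satisfies
$$\mathbb E\,\frac{\|\mathbf 1\|^2}{\|p\|^2}\le e\,F^{2(N+2)},\qquad\text{where } F=\Big(1+\frac{\nu+L}{n-L-2}\Big)^{1/2}.$$
By Markov's inequality, with probability at least $0.99$,
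$$\|p\|\ge\tfrac1{17}\,F^{-(N+2)}\|\mathbf 1\|. \tag{7}$$

**Step 3: The remaining uncertainty.** Condition on all revealed answers. Let $w'=(I+X'X'^\top)^{-1}X'p$ be the second block of $\Pi_{X'}(p,0)$. Project $(0,\widetilde w-w_*)$ onto $\mathcal J(\{0\}\times\mathcal U)$. By Step 1, this gives
$$\|\widetilde w-w_*\|\ge\|P_{\mathcal U}w'-v_0\|$$
for a known $v_0\in\mathcal U$. The right side is at least the norm of the projection of $w'$ onto $\mathcal U\cap v_0^\perp$. This known subspace has dimension at least $d'-L-1\ge d'/2$, and the direction of $w'$ is uniform in $\mathbb R^{d'}$. So, with probability at least $0.99$,
$$\|\widetilde w-w_*\|\ge\|w'\|/4. \tag{8}$$

To bound $\|w'\|$, rotate $p$ to $\|p\|e_1$ and apply Lemma 7 once more. Call the resulting variables $x$, $W$ and $X''$, and put $\bar x=x/\|x\|$. By Jensen's inequality,
$$\frac{\|w'\|}{\|p\|}\ge\bar x^\top W(I+X''X''^\top)^{-1}Wx\ge\frac{\|x\|}{(1+\|x\|^2)(1+\|X''^\top\bar x\|^2)} .$$
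Here $\|x\|^2\sim\chi_{d'}^2/\chi_{\nu'}^2$ and $\|X''^\top\bar x\|^2\sim\chi_{n'-1}^2/\chi_{\nu'+1}^2$. Both lie in $[n/(4\nu),\,2n/\nu]$ with probability at least $0.99$. Combine this with (7), (8) and $0<\|w_*\|\le\|\mathbf 1\|$, which holds almost surely. With probability at least $0.97$,
$$\frac{\|\widetilde w-w_*\|}{\|w_*\|}\ge c_0\,\frac{\sqrt{n/\nu}}{(1+n/\nu)^2}\,F^{-(N+2)} \tag{9}$$
for a universal constant $c_0>0$.

**Step 4: Choice of parameters.** Each squared column norm of $X$ is distributed as $\chi_n^2/\chi_\nu^2$. Its mean is $n/(\nu-2)$, and its relative standard deviation is $O(L^{-1/2})$. By the triangle inequality in $L^2$, the same relative bound holds for the sum over columns. Chebyshev's inequality then gives, with probability at least $0.99$,
$$\|X\|_F^2\le(1+C_0L^{-1/2})\,n^2/\nu \tag{10}$$
for a universal constant $C_0$. Put $\omega=\sqrt{L/\kappa}$.

If $\omega\le1/10$, take
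$$\nu=L,\qquad n=\Big\lfloor\frac{\sqrt{\kappa L}}{1+C_0L^{-1/2}}\Big\rfloor\ge4L .$$
Then the right side of (10) is at most $\kappa$, and
$$F\le1+\frac L{n-L-2}\le1+(1+C_0L^{-1/2})\,\omega+C\omega^2 .$$
The prefactor in (9) is at least a constant times $\omega^{3/2}$, and $\omega^{3/2}\ge1/(1+\kappa/L)$.

If $\omega>1/10$, take $n=4L$ and $\nu=\lceil100L\omega^2\rceil\ge L$. Again the right side of (10) is at most $\kappa$, and now $F\le1+C\omega^2$. The prefactor in (9) is at least a constant times $1/\omega$, which is absorbed by raising the exponent from $N+2$ to $N+3$.

In both cases, with probability at least $0.96$ over $X$ and the seed, we have $\|X\|_F^2\le\kappa$ together with the claimed error bound. Averaging over $X$ gives a fixed admissible matrix on which the bound holds with probability at least $0.9$. ∎

## 6. Conclusion

Iterations can replace projections in dual random projection, and the logarithm of the attainable accuracy scales as $T\sqrt{m/\kappa}$. With damping and momentum, one oblivious Gaussian projection achieves this rate for every smooth convex loss. In the regime of Corollary 4(a), no matrix-vector algorithm has a better leading constant when $\bar r=o(\kappa)$. When $\bar r$ is comparable to $\kappa$, our bounds differ by a factor of at most two, and we have not determined the exact constant.

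## References

- M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- M. Dereziński, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.
- J. Dickey. Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. *Ann. Math. Statist.*, 1967.
- Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.
- Z. Frangella, J. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.
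- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
- I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.
- J. Lacotte and M. Pilanci. Optimal randomized first-order methods for least-squares problems. *ICML*, 2020.
- J. Lacotte, M. Pilanci, and M. Pavone. High-dimensional optimization in adaptive random subspaces. *NeurIPS*, 2019.
- L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
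- Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
- I. Ozaslan, M. Pilanci, and O. Arikan. Iterative Hessian sketch with momentum. *ICASSP*, 2019.
- M. Pilanci and M. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- V. Ugrinovskii, I. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.
- J. Wang, J. Lee, M. Mahdavi, M. Kolar, and N. Srebro. Sketching meets random projection in the dual: A provable recovery algorithm for big and high-dimensional data. *Electron. J. Statist.*, 2017.
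- W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
- L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu. Recovering the optimal solution by dual random projection. *COLT*, 2013.

## Appendix A. Proof of Lemma 6

Assume $B\ne0$. Let $\mathcal S$ be the unit sphere of the range of $B$, and define $\psi(v)=\|B-B_k\|_F\|B^+v\|$. Let $g\sim\mathcal N(0,I_m)$, $\xi\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1)$ be independent of each other and of $R$. Put
$$D=\mathbb E\max_{v\in\mathcal S}\big(\xi^\top v-\psi(v)\big).$$

For $v\in\mathcal S$ and unit $u\in\mathbb R^m$, consider the Gaussian processes $v^\top Ru+\zeta$ and $g^\top u+\xi^\top v$. Their covariances differ by $(1-v^\top v')(1-u^\top u')$, which is nonnegative and vanishes when $v=v'$. The comparison inequalities of Gordon and Slepian (see Gordon, 1985) allow a separate threshold at each index, so they give
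$$\mathbb E\min_{v\in\mathcal S}\big(\|R^\top v\|+\psi(v)\big)\ge\mathbb E\|g\|-D,\qquad \mathbb E\max_{v\in\mathcal S}\big(\|R^\top v\|-\psi(v)\big)\le\mathbb E\|g\|+D. \tag{11}$$

The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). Hence the set
$$\mathcal C=\{\xi':\|(B-B_k)^\top\xi'\|^2\le\|B-B_k\|_F^2\}$$
has Gaussian measure at least $1/2$. By Gaussian isoperimetry, $\mathbb E\operatorname{dist}(\xi,\mathcal C)\le1/\sqrt{2\pi}$.

Let $P_k$ project onto the range of $B_k$. For $v\in\mathcal S$ and $\xi'\in\mathcal C$,
$$\xi^\top v=\xi^\top P_kv+(\xi-\xi')^\top(I-P_k)v+\xi'^\top(B-B_k)B^+v\le\|P_k\xi\|+\|\xi-\xi'\|+\psi(v).$$
Thus $D\le\sqrt k+1$. Also $\sqrt m-1\le\mathbb E\|g\|\le\sqrt m$.

The minimum and the maximum in (11) are $1$-Lipschitz functions of $R$. Each therefore deviates from its mean by more than $\tau$, in a given direction, with probability at most $e^{-\tau^2/2}$. The lemma follows by homogeneity and the bound $\|B^+Bx\|\le\|x\|$. ∎

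## Appendix B. Proof of Corollary 4

In both parts we use Theorem 2 with $k=0$, $\kappa_0=\kappa$ and $\delta=1/3$.

**(a)** Take $m=Q-\lceil3N_0\rceil=(1-o(1))Q$. Then $\Lambda=(1+o(1))(\sqrt\kappa+\sqrt{\bar r})/\sqrt Q$. The choice $T=\lceil\frac\Lambda2\ln(4\Lambda^3/\epsilon)\rceil$ achieves error $\epsilon$ in
$$2T+2=\big(1+\sqrt{\bar r/\kappa}+o(1)\big)N_0$$
rounds. This is eventually below $3N_0$, so at most $Q$ products are used.

Conversely, suppose that an algorithm succeeds with $N\le N_0$ rounds. Then $L=(1+o(1))Q$, and the matrix in Theorem 3 eventually has rank at most $2\sqrt{\kappa Q}\le\bar r$. It is therefore admissible, and
$$\ln(1/\epsilon)\le(1+o(1))(N+3)\sqrt{Q/\kappa}+O(\ln(\kappa/Q)).$$
Hence $N\ge(1-o(1))N_0$.

**(b)** Take $m=\lfloor Q/2\rfloor$. For $C_1$ large we have $\eta\le1/4$, and $\eta=O(s)$ because $\kappa\ge1$. Therefore
$$\frac1q=1+\frac{1-\eta}{s+\eta}\ge1+c'\sqrt{Q/\kappa}$$
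for a universal constant $c'>0$. For $c_1$ small we also have $4\Lambda^3\le1/\epsilon$. So $T=O(N_1)$ iterations suffice, and they fit within the budget when $C_1$ is large.

For the lower bound, at least one round is necessary, because replacing $X$ by $-X$ negates $w_*$. Deleting empty rounds, we may assume that $1\le N\le Q$, so that $Q\le L\le4Q$. If $c_1\le c^2$, the prefactor in Theorem 3 is at least $\sqrt\epsilon$. That theorem then gives
$$\tfrac12\ln(1/\epsilon)\le C'(N+3)\ln\big(1+\sqrt{Q/\kappa}\big)$$
for a universal constant $C'$. Since $N\ge1$, this implies $N\ge c_1N_1$ once $c_1$ is small enough. ∎
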